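\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}
\usepackage{tcolorbox}
\usepackage[square]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\title{Explaining Preferences by Two Patterns: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a preference domain that is defined by finitely many forbidden two-vote minors, together with any combination of best-, medium- and worst-restriction. Examples include the single-peaked and the group-separable domains. Kraiczy and Elkind [2022] showed that one can decide in polynomial time whether a profile splits into two profiles from such a domain. We give a short proof of their theorem. It rests on one observation: in a violation of best-, medium- or worst-restriction, any voter can replace one of the three voters involved. Once one voter from each part is fixed, the problem is therefore an instance of 2-SAT. The same proof allows the two parts to come from different domains of this kind, which answers a question of Kraiczy and Elkind. The wording of their theorem also permits forbidding an arbitrary subset of the three-vote violations. We show that our algorithm remains correct unless exactly one of them is forbidden, up to isomorphism. Some exception is needed if $\mathrm{P}\neq\mathrm{NP}$: forbidding one such violation and nothing else makes the problem NP-complete.
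\end{abstract}

\section{Introduction}
A town is choosing a site for its new library, and all the proposed sites lie along the main road. Ann and Ben will walk to the library, so each of them ranks the sites by distance from home. Chloe and Dan will drive, and they have other concerns: first, whether the library is a new building or a conversion, then whether it has a garden, and so on. The walkers' preferences are single-peaked \citep{B48}, and the drivers' preferences are group-separable \citep{I64}. The town clerk, however, sees only the ballots. Can she efficiently find a division of the voters into two structured groups?

This question has been studied for groups that all have the same type of structure. \citet{ELP17} proved that splitting a profile into $k$ single-peaked profiles is NP-hard for each $k\ge 3$, and \citet{Y20} found a polynomial-time algorithm for $k=2$. The main theorem of \citet[Theorem~3]{KE22} gives such an algorithm for a whole class of domains described by forbidden minors, including the group-separable and value-restricted domains.\footnote{References to specific parts of that paper follow its arXiv version.}

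Their proof is organized around triples of candidates. A triple and a position in it divide the voters into three classes, and each class is tested for membership in the domain. Depending on the outcomes, the instance is rejected, reduced to a bipartiteness test, or reduced to three instances of 2-SAT. The two reductions have separate correctness proofs.

\paragraph{Our Contribution}
We replace this case analysis with a single reduction (Section~\ref{sec:two}). The three-vote minors in question arise when three voters put three different candidates in the same position of a triple. Any voter $r$ agrees with one of the three on that position, and can take her place. Hence, to check that a group containing $r$ is in the domain, it is enough to check $r$ together with every \emph{pair} of its members. Conditions on pairs are 2-SAT clauses. Apart from the tractability of 2-SAT, the proof uses no earlier result.

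The proof treats the two parts independently, so they may belong to different domains of the class. In particular, the clerk's problem is in P. Kraiczy and Elkind raise this question in their concluding section.

One point about the hypothesis needs care. The proof of Kraiczy and Elkind, like all of their applications, takes the three-vote minors to be forbidden in whole families, one family for each position. This is the setting of our Theorem~\ref{thm:main}. Read literally, their statement also allows a part of a family to be forbidden. Section~\ref{sec:partial}, which the main proof does not need, deals with that reading. Our algorithm remains correct unless exactly one three-vote minor is forbidden, up to isomorphism. In that remaining case the literal statement has counterexamples, unless $\mathrm{P}=\mathrm{NP}$.

\paragraph{Related Work}
The only earlier proofs we know of are that of \citet{KE22} and, for the single-peaked case, that of \citet{Y20}; Kraiczy and Elkind describe the two techniques as very similar. Both use forbidden minors, and we take the encoding of a partition by one Boolean variable per voter from this line of work.

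The plan of guessing a little information and finishing with 2-SAT is not ours either. \citet{JPE18} give a polynomial-time algorithm for splitting a profile into two single-crossing profiles; as we recall it, their algorithm guesses the leftmost voter of each group and then uses 2-SAT. Hypergraphs with bounded matching number can be 2-colored in a similar way when their edges have size three \citep{LS21}. Our replacement lemma is a relative of the classical fact that a two-graph is determined by its triples through any one point \citep{S76}. What we add is the observation that, for the domains considered here, an arbitrary member of each group is all that has to be guessed.

Other ways of measuring the distance to a structured domain include deleting voters or candidates \citep{BCW16} and swapping adjacent candidates \citep{F26}; see \citet{ELP22} for a survey.

\section{Preliminaries}\label{sec:prelim}
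A \emph{profile} $P$ consists of a set of $n$ voters, each with a \emph{vote}, that is, a linear order over a common set $C$ of $m$ candidates. Different voters may cast equal votes. We write $abc$ for the vote $a\succ b\succ c$, and identify each set of voters $S\subseteq P$ with the profile over $C$ formed by their votes.

A \emph{$p\times q$ minor} is a profile with $p$ voters and $q$ candidates. A set of voters \emph{forms} a minor $Q$ on $T\subseteq C$ if their votes, restricted to $T$, are isomorphic to $Q$, that is, equal to $Q$ up to the names of voters and candidates. A profile \emph{contains} $Q$ if some of its voters form $Q$ on some set $T$. A \emph{domain} is a collection of profiles. The domain \emph{characterized} by a set $\mathcal Q$ of forbidden minors consists of all profiles that contain no member of $\mathcal Q$. Such a domain is closed under deleting voters.

\begin{definition}
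For $j\in\{1,2,3\}$, a \emph{$j$-minor} is a $3\times 3$ minor whose three votes have three different candidates in position $j$. A domain is \emph{admissible} if, for some $J\subseteq\{1,2,3\}$, it is characterized by finitely many two-vote minors together with all $j$-minors for $j\in J$.
\end{definition}

The best-, medium-, worst- and value-restricted domains \citep{Sen66}, denoted by BR, MR, WR and VR, are admissible by definition: they have no two-vote minors, and $J$ is $\{1\}$, $\{2\}$, $\{3\}$ and $\{1,2,3\}$, respectively. The single-peaked (SP), group-separable (GS) and caterpillar group-separable (\textsc{Cat-GS}) domains are admissible by the following known characterizations, where candidates in braces may appear in either order. These characterizations serve only to supply examples of admissible domains.

\begin{center}
\begin{tabular}{llll}
\toprule
Domain & $J$ & Two-vote minors & Source\\
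\midrule
SP & $\{3\}$ & $(\{a,d\}bc,\ \{c,d\}ba)$ & \citet{BH11}\\
GS & $\{2\}$ & $(abcd,\ bdac)$ & \citet{BH11}\\
\textsc{Cat-GS} & $\{2\}$ & $(a\{b,c\}d,\ b\{a,d\}c)$ & \citet{KE22}\\
\bottomrule
\end{tabular}
\end{center}

Any two fixed domains $X$ and $Y$ give rise to a decision problem.
\begin{tcolorbox}
\textsc{$(X,Y)$ Voter Partition}:\\
\textbf{Input}: A nonempty profile $P$.\\
\textbf{Question}: Is there a partition $(U,V)$ of $P$ with $U\in X$ and $V\in Y$? One part may be empty.
\end{tcolorbox}
\noindent For $X=Y$ this is the problem \textsc{$X$ Voter $2$-Partition} of Kraiczy and Elkind.

An instance of 2-SAT is a conjunction of clauses with at most two literals each. Its satisfiability can be decided in linear time \citep{APT79}.

\section{Partitioning Voters into Two Groups}\label{sec:two}
The theorem of Kraiczy and Elkind is the case $X=Y$ of the following result.

\begin{theorem}\label{thm:main}
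If $X$ and $Y$ are admissible domains, then \textsc{$(X,Y)$ Voter Partition} can be solved in polynomial time.
\end{theorem}

\begin{corollary}
\textsc{$(X,Y)$ Voter Partition} is in $\mathrm P$ whenever each of $X$ and $Y$ is one of {\upshape SP, GS, \textsc{Cat-GS}, BR, MR, WR} and {\upshape VR}.
\end{corollary}

The proof uses one lemma. Throughout, the voter $r$ in a set $\{r,u,v\}$ may coincide with $u$ or $v$.

\begin{lemma}\label{lem:replace}
Let $X$ be admissible, let $S\subseteq P$, and let $r\in P$. If $S\notin X$, then $\{r,u,v\}\notin X$ for some distinct $u,v\in S$.
\end{lemma}
\begin{proof}
If two voters $u,v\in S$ form a forbidden minor, then $\{r,u,v\}\notin X$. Otherwise, three voters $u,v,w\in S$ form a $j$-minor on a triple $T$, for some $j\in J$. Each candidate of $T$ is ranked $j$-th within $T$ by exactly one of them. So $r$ ranks the same candidate $j$-th as one of them, say $w$. Then $r,u,v$ form a $j$-minor on $T$, and $\{r,u,v\}\notin X$.
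\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Introduce a Boolean variable $x_v$ for each $v\in P$. We identify a truth assignment with the partition $(U,V)$ in which $U=\{v: x_v\text{ is true}\}$. For $r,s\in P$, let $I_{r,s}$ be the 2-SAT instance that has, for all distinct $u,v\in P$,
\begin{align*}
&\text{the clause }\ \neg x_u\lor\neg x_v && \text{if }\{r,u,v\}\notin X,\\
&\text{the clause }\ x_u\lor x_v && \text{if }\{s,u,v\}\notin Y.
\end{align*}
The algorithm accepts if and only if some $I_{r,s}$ is satisfiable.

Suppose that $(U,V)$ satisfies $I_{r,s}$. Then $\{r,u,v\}\in X$ for all distinct $u,v\in U$, so $U\in X$ by Lemma~\ref{lem:replace}. Symmetrically, $V\in Y$.

Conversely, suppose that $(U,V)$ is a partition with $U\in X$ and $V\in Y$. Pick any $r\in U$ and any $s\in V$; for an empty part, pick any voter of $P$. For all $u,v\in U$ the set $\{r,u,v\}$ is a subset of $U$, and so belongs to $X$. Thus $(U,V)$ violates no clause of $I_{r,s}$ of the first kind and, symmetrically, none of the second kind.

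There are $n^2$ instances, each with $O(n^2)$ clauses. Whether a clause is present can be decided by inspecting all sets of at most $q$ candidates, where the constant $q$ bounds the number of candidates in a forbidden minor of $X$ or $Y$. Hence the running time is polynomial.
\end{proof}

This completes the proof of the main theorem. We note in passing that four of the $n^2$ instances are enough.

\begin{proposition}\label{prop:time}
For admissible $X$ and $Y$, \textsc{$(X,Y)$ Voter Partition} can be solved using $O(n^2)$ membership tests on profiles with at most three voters, and $O(n^2)$ further steps.
\end{proposition}
\begin{proof}
Fix a voter $z$, and search for voters $u,v,u',v'$ with $\{z,u,v\}\notin X$ and $\{z,u',v'\}\notin Y$, treating the two pairs separately. If either search fails, then $P\in X$ or $P\in Y$ by Lemma~\ref{lem:replace}, and we accept. Otherwise, a solution with $z\in U$ has $u$ or $v$ in $V$, and a solution with $z\in V$ has $u'$ or $v'$ in $U$. By the proof above, it suffices to build and solve $I_{z,u}$, $I_{z,v}$, $I_{u',z}$ and $I_{v',z}$.
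\end{proof}

For example, single-peakedness can be tested in time $O(nm)$ \citep{ELO08}, and hence in time $O(m)$ for three voters. So \textsc{SP Voter $2$-Partition} can be solved in time $O(n^2m)$.

\section{Forbidding Only Some of the $j$-Minors}\label{sec:partial}
Kraiczy and Elkind phrase their hypothesis as a condition on the individual members of a finite set $\mathcal Q$: each must be a $2\times\ell$ minor, for a constant $\ell$, or a $j$-minor for some $j$. Their Lemma~1 then treats every $j$-minor as forbidden once position $j$ is in use, as our definition of admissibility does. We now determine how far the theorem extends without this convention.

\begin{theorem}\label{thm:partial}
Let $X$ be characterized by a finite set $\mathcal Q$, each member of which has two votes or is a $j$-minor for some $j$.
\begin{enumerate}
\item[(a)] If the number of isomorphism classes of three-vote minors in $\mathcal Q$ is not exactly one, then \textsc{$X$ Voter $2$-Partition} is in $\mathrm P$.
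\item[(b)] If $\mathcal Q$ consists of a single $j$-minor, then \textsc{$X$ Voter $2$-Partition} is $\mathrm{NP}$-complete.
\end{enumerate}
\end{theorem}

Both parts use the set of votes $R=\{abc,bca,cab,cba\}$ and its four three-element subsets:
\begin{align*}
Q_0&=\{abc,bca,cab\}, & Q_1&=\{abc,bca,cba\},\\
Q_2&=\{bca,cab,cba\}, & Q_3&=\{abc,cab,cba\}.
\end{align*}

\begin{lemma}\label{lem:types}
The minors $Q_0,\dots,Q_3$ are pairwise non-isomorphic. For each $j\in\{1,2,3\}$, the $j$-minors are exactly the minors isomorphic to $Q_0$ or $Q_j$.
\end{lemma}
\begin{proof}
By inspection, $Q_0$ is a $j$-minor for every $j$, while $Q_i$ with $i\ge 1$ is a $j$-minor exactly when $j=i$. It remains to show that, for each $j$, there are at most two isomorphism classes of $j$-minors.

Call the votes in $Q_0$ \emph{even} and the other three votes over $\{a,b,c\}$ \emph{odd}. Each candidate is in position $j$ in one even vote and one odd vote. So a $j$-minor over $\{a,b,c\}$ is determined by its even votes. Exchanging the names of two candidates changes the parity of every vote, so we may assume that at least two votes are even. If all three are, the minor is $Q_0$. The three $j$-minors with exactly two even votes are mapped to one another by renaming the candidates cyclically.
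\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:partial}]
(a) If $\mathcal Q$ has no three-vote minors, then $X$ is admissible. So assume that at least two of $Q_0,\dots,Q_3$ are forbidden. The proof of Theorem~\ref{thm:main} needs only a finite set of forbidden minors and the conclusion of Lemma~\ref{lem:replace}, so we verify that conclusion.

Two-vote minors are handled as before. Suppose that $u,v,w\in S$ form a forbidden minor $Q_i$ on $T$. If $r\in\{u,v,w\}$, we are done. Otherwise, for $t=0,\dots,3$, let $n_t$ be the number of three-element subsets of $\{r,u,v,w\}$ that form $Q_t$ on $T$. By Lemma~\ref{lem:types}, exactly $n_0+n_j$ of these subsets form a $j$-minor on $T$. This number is $2$ if every candidate of $T$ is ranked $j$-th within $T$ by one of the four voters, and $0$ otherwise. Hence $n_0,\dots,n_3$ all have the same parity. If they are even, then $n_i\ge 2$. If they are odd, then each of $Q_0,\dots,Q_3$ occurs. Either way, at least two of the subsets form forbidden minors. One of them differs from $\{u,v,w\}$, and so consists of $r$ and two voters of $S$.

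(b) Membership in NP is clear. By Lemma~\ref{lem:types} we may assume that $\mathcal Q=\{Q_i\}$ for some $i\in\{0,\dots,3\}$. It is NP-complete to decide whether the vertices of a 3-uniform hypergraph can be split into two sets neither of which contains an edge \citep{L73}. We reduce from this problem, using blocks of three candidates as in the hardness proof of \citet{KE22} for three or more groups.

The voters are the vertices. For each edge $e$ we create a block $T_e$, which is a copy of $\{a,b,c\}$. All voters rank the blocks one after another, in the same order. Within $T_e$, the three voters of $e$ cast the three votes of $Q_i$, and all other voters cast the vote in $R\setminus Q_i$.

A triple of candidates that is not a block is ordered in at most two ways, so no voters form $Q_i$ on it. Three voters who order a block $T_e$ in three different ways cast a three-element subset of $R$ on it. By Lemma~\ref{lem:types}, this subset is isomorphic to $Q_i$ exactly when it equals $Q_i$, that is, when the voters are those of $e$. Therefore a set of voters is in $X$ if and only if it contains no edge.
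\end{proof}

\section{Conclusion and Future Directions}
For an admissible domain, membership of a group becomes a condition on pairs of voters as soon as one member of the group is known. This yields the theorem of Kraiczy and Elkind through a single reduction to 2-SAT, and it covers two different admissible domains with no extra work.

Theorem~\ref{thm:partial} does not classify the domains that forbid exactly one $j$-minor along with some two-vote minors, and it would be interesting to know which two-vote minors make that case tractable. One may also ask whether the quadratic dependence on the number of voters in Proposition~\ref{prop:time} can be avoided for specific domains, such as SP or GS.

\end{document}
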